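\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gm}{g_{\max}}

\title{Maximal selectivity gain of a leaky integrate-and-fire projection neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The selectivity gain $g$ of an olfactory projection neuron is the logarithmic
derivative of its output rate with respect to its input rate. In the model with
exponentially distributed living times of impulses, $g$ does not exceed the
threshold $N_0$, the least number of impulses able to trigger the neuron.
We ask whether this limit survives when impulses fade instead of vanishing.
The input is an excitatory Poisson stream of impulses of equal height.
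For independent, monotone and integrable decay of impulses, it is proved that
$g\le N_0$ holds for all thresholds and intensities if and only if the decay is
all-or-none. For the leaky integrate-and-fire neuron, the maximal gain is
$\kappa N_0$ up to an error less than $7$, for every threshold, where
$\kappa=1.3202\ldots$ is given explicitly. For high thresholds the maximum is
reached when the mean free depolarization is about $9\%$ of the threshold, so
the gain is not monotone in the input intensity.
\\
{\small\bf Keywords: } {\small projection neuron; selectivity;
leaky integrate-and-fire; first passage time; Dickman distribution}
\end{abstract}

\section{Introduction}

A projection neuron (PN) of the olfactory bulb collects spikes from many
olfactory receptor neurons (ORN), and tells odors apart better than they do.
Vidybida, \cite{V19}, showed that random input, a threshold and a leak
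are enough to produce such an improvement in a single cell. He measured it by
the selectivity gain $g$, the ratio of the relative changes of the output and
input rates.

The neuronal model in \cite{V19} is that of \cite{KKPT}. An impulse keeps its
height for an exponentially distributed time and then vanishes. According to
\cite{V19}, the gain in this model decreases with the input intensity, from the
threshold $N_0$ at weak stimulation to $1$ at strong stimulation. The model
serves there as a solvable substitute for the leaky integrate-and-fire (LIF)
neuron, \cite{Stein}, in which the mean decay of an impulse is the same.
Is the limit $N_0$ then a property of the mechanism, or of the substitute?
If it is the latter, what is the limit for the LIF neuron?

The bound $g\le N_0$ of \cite{V19} has since been absorbed into general results
on finite Markov chains. The sensitivity of a stationary observable,
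\cite{OH}, or of a mean first passage time, \cite{LB}, is bounded by the number
of states whose exit rates are perturbed. The LIF neuron has a continuum of
such states, so these results give no finite bound for it.

First passage times of the Poisson-driven LIF neuron have long been studied,
\cite{TO,Nov,BN}. Closed expressions for arbitrary threshold are known when the
impulse heights are exponentially distributed, \cite{KS,RS}, and this case has
recently been extended to renewal input, \cite{Br,WZ}. For impulses of equal
height, the martingale identity of \cite{Nov,BN} contains the unknown overshoot
of the threshold. It encloses the firing rate between two bounds, but such
bounds cannot be differentiated. An odor concentration optimal for selectivity
was found in \cite{V23} and used in simulations in \cite{V25}. Those papers
deal with fluctuations of odor binding in an ORN, and their optimum lies at the
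threshold. We know of no earlier determination of the maximal gain of the LIF
neuron.

In this paper the input is an excitatory Poisson stream of impulses of height
$h$, the threshold is $V_0=uh$, and $N_0=\lfloor u\rfloor+1$. The following is proved.
\begin{itemize}
\item[(i)] Among independent, monotone and integrable decay laws, the bound
$g\le N_0$ holds for all $u$ and all intensities exactly for the all-or-none
ones, whatever the distribution of the living time (Theorem \ref{T1}).
\item[(ii)] For the LIF neuron, $g$ is given by an explicit function with a
controlled error, provided that $u\ge20$ and the mean free depolarization lies
between $h$ and $V_0-3h\sqrt{u\log u}$ (Theorem \ref{T2}).
\item[(iii)] For the LIF neuron with any $u$, the supremum of $g$ over the
input intensity lies between $\kappa u-5$ and $\kappa u+4$, where
$\kappa=1.3202\ldots$ For large $u$, the optimal intensity is located as well
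(Theorem \ref{T3}).
\end{itemize}
The main tool is Lemma \ref{L2}. It expresses $g$, to within one unit, as an
average of a quantity defined by the stationary distribution of depolarization.
The overshoot is not needed for this.

\section{Methods}

\subsection{Neuronal model with an arbitrary decay law}\label{model}

Depolarization is measured in units of $h$. An impulse of age $t$ contributes
$f(t)$ to it. The \emph{decay law} $f$ is a random, non-increasing,
right-continuous function with $f(0)=1$ and $f\ge0$, such that
$\tau=\E\int_0^\infty f(t)\,dt$ is finite. Different impulses carry independent
copies $f_i$, which are also independent of the arrival times.
Time is measured in units of $\tau$.

The law is called \emph{all-or-none} if almost surely $f$ takes only the values
$0$ and $1$. Otherwise it is called \emph{gradual}. The model of
\cite{KKPT,V19} is all-or-none. The LIF neuron has $f(t)=e^{-t}$.

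The $N$ converging ORNs, each of intensity $\lambda_{in}$, deliver impulses at
the points $t_i>0$ of a Poisson process of intensity
$\theta=N\lambda_{in}\tau$. The free depolarization, that is, the
depolarization with firing switched off, is
$$
X(t)=\sum_{t_i\le t}f_i(t-t_i).
$$
Its distribution increases stochastically with $t$ to that of a variable $Z$,
where
\begin{equation}\label{K}
\E e^{sZ}=e^{\theta K(s)},\qquad K(s)=\E\int_0^\infty\bigl(e^{sf(t)}-1\bigr)\,dt .
\end{equation}
Since $K'(0)=1$, the mean free depolarization $\E Z$ equals $\theta$.
The neuron fires at the moment $S=\inf\{t:X(t)>u\}$, where $u>0$, and all
stored impulses are then erased.

\subsection{Selectivity gain}\label{gain}

Let $T=\E S$ be the mean inter-spike interval. We write $T(u)$ or $T_\theta$
when the dependence on a parameter matters. Put
$D=\theta\,\partial/\partial\theta$. The gain of \cite{V19} and its upper limit
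are
$$
g=-D\log T,\qquad \gm(u)=\sup_{\theta>0}g .
$$

The derivative exists for the following reason. Divide time into blocks of
length $W$. The impulses arriving within a block exceed the threshold on their
own at its end with probability $\Prob(X(W)>u)>0$, independently for different
blocks. Hence
\begin{equation}\label{block}
T\le W/\Prob(X(W)>u),
\end{equation}
and both $S$ and the number $n_S$ of impulses received up to $S$ have
exponential tails. Up to the moment $S$, the input of intensity $\theta'$ has
density $(\theta'/\theta)^{n_S}e^{-(\theta'-\theta)S}$ with respect to the input
of intensity $\theta$. Therefore $T$, and the mean of any functional of this
input bounded by a multiple of $S$, is smooth in $\theta$.

\subsection{Stationary depolarization of the LIF neuron}

For the LIF neuron, the function $K$ becomes
$$
I(s)=\int_0^1\frac{e^{sy}-1}{y}\,dy,\qquad
I'(s)=\int_0^1e^{sy}\,dy=\frac{e^s-1}{s},
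$$
and $Z$ has the generalized Dickman distribution. We use the following known
facts, \cite{PW,CSZ}. The density $p$ of $Z$ is positive and continuous on
$(0,\infty)$. On $(0,1]$ it equals $c_\theta x^{\theta-1}$, with $c_\theta$
smooth in $\theta$. If $F$ is the distribution function, and $p=F=0$ on the
negative half-line, then
\begin{equation}\label{dick}
xp(x)=\theta\bigl(F(x)-F(x-1)\bigr),\qquad x>0 .
\end{equation}
Consequently,
\begin{equation}\label{dde}
xp'(x)=(\theta-1)p(x)-\theta p(x-1),\qquad x\ne1 .
\end{equation}
Solving (\ref{dde}) on successive unit intervals shows that $p$ is smooth in
$\theta$, and that $p$ and $Dp$ are continuous for $x>0$ and continuously
differentiable for $x>1$.

Define
$$
\sigma=p/F,\qquad \eta=D\log p,\qquad H=-D\log F,\qquad
\gamma=D\log\sigma=\eta+H .
$$
Since $Z$ grows stochastically with $\theta$,
\begin{equation}\label{H}
H(x)=-\frac1{F(x)}\int_0^x\eta p\,da\ \ge0 .
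\end{equation}
On $(0,1]$ one has $\eta(x)=\eta(1)+\theta\log x$, $\sigma(x)=\theta/x$ and
$\gamma=1$. We put $\gamma(0)=1$.

Let $A_x\varphi$ denote the mean of a function $\varphi$ over $(x-1,x)$ with
weight $p$. Applying $D$ to (\ref{dick}) gives
\begin{equation}\label{eta}
\eta(x)=1+A_x\eta,\qquad x>0 .
\end{equation}

\subsection{The constant $\kappa$}\label{kap}

Put $R=I/I'$ and $\mu=I''/I'$. The number $\mu(s)$ is the mean of $y\in(0,1)$
with weight $e^{sy}$. Hence $\mu'>0$, $\mu(0)=1/2$ and $\mu(\infty)=1$.

One has $R(0)=0$ and, by l'H\^opital's rule, $R(\infty)=1$. Also, $R>1$ for
large $s$, because $I-I'=\int_0^1(1-y)(e^{sy}-1)\,dy/y-1$.
Since $R'=1-R\mu$, at every positive critical point $R''=-R\mu'<0$. So $R$ has
exactly one positive critical point $s_*$, which is a non-degenerate maximum.
Define
\begin{equation}\label{kappa}
\kappa=R(s_*)=\max_{s>0}\ \frac{s}{e^s-1}\sum_{n\ge1}\frac{s^n}{n\cdot n!},
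\qquad y_*=\frac1{I'(s_*)} .
\end{equation}
Summing the series gives
$1.32026<R(3.75)<1/\mu(3.75)<1.32028$. Thus $s_*>3.75$, and
$\kappa=1/\mu(s_*)$ lies in the same interval. As $1/\mu(3.8)<1.32$, we have
$s_*<3.8$, and so $1/12<y_*<1/11$. Numerically, $s_*\approx3.750$ and
$y_*\approx0.0903$.

Finally, for $x>0$ let
\begin{equation}\label{psi}
\psi(x)=\theta I(s)=xR(s),\qquad\text{where $s\in\mathbb R$ solves }\ \theta I'(s)=x .
\end{equation}
Then $\psi'=1/\mu(s)$. So $\psi$ is concave, $\psi(\theta)=0$,
$\psi'(\theta)=2$, and
\begin{equation}\label{psib}
\psi'(x)>1,\qquad \psi(x)\le2(x-\theta),\qquad \psi(x)\le\kappa x .
\end{equation}

\section{Results}

\subsection{When the threshold bounds the gain}

Let the decay law be arbitrary. Firing requires an impulse which, on arrival,
finds the depolarization above $u-1$. The mean number of such impulses in
$[0,t]$ is at most $\theta t\,\Prob(Z>u-1)$. Hence, for $s\ge0$,
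$\Prob(S\le t)\le\theta t\,e^{\theta K(s)-s(u-1)}$, and integration over $t$ gives
\begin{equation}\label{chern}
T\ge\frac1{2\theta}\,e^{s(u-1)-\theta K(s)} .
\end{equation}
By convexity, $K(s)\le e^s-1$. For $\theta<1$, the choice $e^s=1/\theta$ yields
$T_\theta\ge\theta^{-u}/(2e)$. On the other hand,
$T_\theta\le T_1\theta^{-\gm}$ by the definition of $\gm$. Letting
$\theta\to0$, we get
\begin{equation}\label{geu}
\gm(u)\ge u .
\end{equation}

\emph{All-or-none decay.} In this case the neuron holds exactly $N_0$ impulses
at each firing. Run it through successive inter-spike intervals, and mark each
input impulse independently with probability $\alpha$. Wait for the first
firing at which all $N_0$ stored impulses are marked. By Wald's identity, the
mean waiting time is $\alpha^{-N_0}T_\theta$. By that moment, a second neuron
which receives only the marked impulses has fired at least once. Therefore
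$$
T_{\alpha\theta}\le\alpha^{-N_0}T_\theta,\qquad 0<\alpha<1,
$$
and $\alpha\to1$ gives $g\le N_0$. Here $T$ depends on $u$ only through $N_0$.
Letting $u\uparrow N_0$ in (\ref{geu}) shows that $\gm=N_0$.

\emph{High thresholds.} Return to an arbitrary law. Let $\theta=yu$ with fixed
$0<y<1$, and put $J(y)=\max_{s\ge0}(s-yK(s))$. Then
\begin{equation}\label{LD}
\lim_{u\to\infty}u^{-1}\log T=J(y).
\end{equation}
The lower bound in (\ref{LD}) is (\ref{chern}). For the upper bound, define
$K_W$ and $J_W$ by cutting the integral in (\ref{K}) at $t=W$. The variable
$X(W)$ has cumulant generating function $uyK_W$. By Cram\'er's theorem,
\cite[Sec.~2.2]{DZ}, $u^{-1}\log\Prob(X(W)>u)\to-J_W(y)$. Now use (\ref{block})
and let $W\to\infty$. Here $J_W\to J$, because $K_W\uparrow K$ locally uniformly
on $s\ge0$ and the maximizing $s$ stay bounded.

The maximum defining $J$ is attained where $yK'(s)=1$, and there
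$-yJ'(y)=K(s)/K'(s)$. Subtracting (\ref{LD}) at two points $0<y_1<y_2<1$ gives
\begin{equation}\label{avg}
\lim_{u\to\infty}\int_{y_1}^{y_2}\frac{g|_{\theta=yu}}{u}\,\frac{dy}{y}
=\int_{y_1}^{y_2}\frac{K(s)}{K'(s)}\,\frac{dy}{y},\qquad yK'(s)=1 .
\end{equation}
As $y$ runs over $(0,1)$, $s$ runs over $(0,\infty)$. Hence
$\liminf\gm/u\ge\sup_{s>0}K/K'$. Finally,
$$
K(s)-K'(s)=\E\int_0^\infty\bigl(1-f(t)\bigr)\bigl(e^{sf(t)}-1\bigr)\,dt-1 .
$$
For a gradual law, right-continuity implies that, with positive probability,
$0<f<1$ on an interval. The right-hand side then tends to infinity with $s$.
This proves the following.

\begin{theorem}\label{T1}
Let $f$ be a decay law as in Sec.~\ref{model}. If $f$ is all-or-none, then
$\gm(u)=N_0$ for every $u>0$. If $f$ is gradual, then
$$
\liminf_{u\to\infty}\frac{\gm(u)}{N_0}\ \ge\ \sup_{s>0}\frac{K(s)}{K'(s)}\ >\ 1 .
$$
\end{theorem}

Secs.~\ref{mono}--\ref{maxg} deal with the LIF neuron. For $u<1$ every impulse
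triggers it and $g=1$, so the derivations assume $u\ge1$.

\subsection{Monotonicity properties of the stationary distribution}\label{mono}

The following observation is used twice. Let $\varphi$ be continuous on
$(0,\infty)$, increasing on $(0,1]$ with $\varphi(0+)=-\infty$, and continuously
differentiable on $(1,\infty)$. Suppose that $\varphi'(x)>0$ at every $x>1$ where
$A_x\varphi\ge\varphi(x-1)$. Then $\varphi$ is increasing on $(0,\infty)$.
Indeed, for $x$ slightly above $1$ the minimum of $\varphi$ on $[x-1,x]$ is at
$x-1$, so $\varphi'(x)>0$. The same would be true at the first zero of
$\varphi'$, so there is no such zero.

Differentiating (\ref{eta}) for $x>1$ gives
$$
\eta'(x)=\frac{p(x)+p(x-1)\bigl(A_x\eta-\eta(x-1)\bigr)}{F(x)-F(x-1)} .
$$
By the observation, $\eta$ is increasing.

For $\theta\ge1$ the density $p$ is log-concave. This is known, see
\cite{Yam,Hen,Han}, and a short proof is included for completeness.
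Let $\theta>1$, $\rho=-p'/p$ and $r(x)=p(x-1)/p(x)$. By (\ref{dde}),
$x\rho=1-\theta+\theta r$. So $\rho$ is continuous and equals $(1-\theta)/x$ on
$(0,1]$. For $x>1$, (\ref{dick}) gives $\rho(x)=1/x+A_x\rho$. Using
$r'=r\,(\rho(x)-\rho(x-1))$, one finds
$$
x^2\rho'(x)=\theta-1+\theta x\,r(x)\bigl(A_x\rho-\rho(x-1)\bigr).
$$
By the observation, $\rho$ is increasing. The case $\theta=1$ follows by a limit.

For $\theta<1$, (\ref{dde}) shows that $p$ is decreasing. So $F$ is log-concave
for every $\theta$, and the function
$$
\Lambda(x)=\log\frac{F(x)}{F(x-1)}=\int_{x-1}^x\sigma\,da,\qquad x>1,
$$
is non-increasing. Eq.~(\ref{dick}) reads $x\sigma=\theta(1-e^{-\Lambda})$.
Applying $D\log$ to it gives
\begin{equation}\label{fix}
\gamma(x)=1+\beta(x)\,
\frac{\int_{x-1}^x\gamma\sigma\,da}{\int_{x-1}^x\sigma\,da},\qquad
\beta=\frac{\Lambda}{e^\Lambda-1},\qquad x>1 .
\end{equation}
Here $\beta$ is non-decreasing and less than $1$. Regard the right-hand side,
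extended by the value $1$ on $(0,1]$, as a map acting on bounded functions on
$(0,u]$. It is a contraction in the supremum norm. It also preserves the class
of non-negative non-decreasing functions, since the weighted mean of such a
function cannot decrease when the window moves to the right. Its fixed point
$\gamma$ is therefore non-decreasing.

Now (\ref{fix}) gives $\gamma\le1+\beta\gamma$, that is,
$\gamma-1\le\Lambda/(e^\Lambda-1-\Lambda)\le2/\Lambda$. We have obtained:

\begin{lemma}\label{L1}
For every $\theta>0$, $\eta$ is increasing, $\gamma$ is non-decreasing, and
$1\le\gamma(x)\le1+2/\Lambda(x)$ for $x>1$. The function $F$ is log-concave,
and so is $p$ if $\theta\ge1$.
\end{lemma}

\subsection{Reduction of the gain to the stationary distribution}

Let $m(a)$ be the mean time to firing from the initial depolarization $a$, with
$m(a)=0$ for $a>u$. The function $m$ is non-increasing, and $m(0)=T$. Put
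$$
k(a)=\theta\bigl(m(a)-m(a+1)\bigr).
$$
This function is bounded. Conditioning on the first impulse gives $k(0)=1$ and
$$
m(a)=\frac1\theta+\theta a^{-\theta}\int_0^az^{\theta-1}m(z+1)\,dz,\qquad 0<a\le u .
$$
So $m$ is locally absolutely continuous on $(0,u]$, and almost everywhere there
\begin{equation}\label{back}
-a\,m'(a)=k(a)-1 .
\end{equation}

Let $\nu_\theta(da)$ be the mean time which $X$ spends in $da$ before firing.
Keep $m$ and $k$ fixed, and drive the neuron with another intensity $\theta'$.
By (\ref{back}), the generator of this process sends $m$ to
$-1-(\theta'/\theta-1)k$ on $[0,u]$. Dynkin's formula gives
$T_\theta-T_{\theta'}=(\theta'/\theta-1)\int k\,d\nu_{\theta'}$.
The integral is continuous in $\theta'$ by Sec.~\ref{gain}. Hence
\begin{equation}\label{resp}
g=\frac1T\int k\,d\nu_\theta .
\end{equation}
This is the usual response formula. For finite chains, see
\cite[Eq.~(9)]{LB}.

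\emph{Splitting the interval at records.} Consider a passage which starts at a
level $x$ and lasts until $x$ is exceeded. The free process regenerates at its
downcrossings of $x$. These occur at the same rate as the upcrossings, which is
$xp(x)$ by (\ref{dick}). Each cycle consists of one such passage followed by a
stay above $x$. By the renewal-reward theorem, the mean time which the passage
spends in $da$ is $p(a)\,da/(xp(x))$, for $0<a<x$. Its mean duration is
$M(x)=F(x)/(xp(x))$.

Let $1=x_1<x_2<\dots$ be the successive record values of $X$. An inter-spike
interval consists of the wait for the first impulse and of one passage for each
$x_j\le u$. Define a probability measure on $[0,u]$ by
$$
w=\frac1T\Bigl(\frac{\delta_0}{\theta}+\E\sum_{x_j\le u}M(x_j)\,\delta_{x_j}\Bigr).
$$
By the strong Markov property, $w([0,x])=T(x)/T(u)$, and (\ref{resp}) becomes
\begin{equation}\label{mix}
g=\int\bar k\,dw,\qquad \bar k(x)=\frac1{F(x)}\int_0^xkp\,da,\qquad \bar k(0)=1 .
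\end{equation}

\emph{Eliminating $m$.} Fix $1\le x\le u$. For $\varphi=1$ and for
$\varphi=\eta$, consider
$$
Q(\varphi)=\int_0^x\bigl(-m'(b)\bigr)\,
\theta\int_{b-1}^b\bigl(\varphi(b)-\varphi(a)\bigr)p(a)\,da\,db .
$$
Clearly $Q(1)=0$. For $\varphi=\eta$, by (\ref{dick}) and (\ref{eta}), the inner
integral multiplied by $\theta$ equals $bp(b)$. So (\ref{back}) gives
$Q(\eta)=F(x)(\bar k(x)-1)$.

Alternatively, treat $\varphi(b)$ and $\varphi(a)$ separately, and change the
order of integration in the second term. Both terms converge absolutely, since
$k$ and $m$ are bounded and $\varphi p$ is integrable on $(0,x)$. This gives
\begin{align*}
Q(\varphi)&=\int_0^x(k-1)\varphi p\,da
-\theta\int_0^x\bigl(m(a)-m(\min\{a+1,x\})\bigr)\varphi p\,da\\
&=-\int_0^x\varphi p\,da+\int_{x-1}^x\varphi\,\omega p\,da,
\qquad \omega(a)=\theta\bigl(m(x)-m(a+1)\bigr).
\end{align*}
The case $\varphi=1$ shows that $\int_{x-1}^x\omega p\,da=F(x)$. The case
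$\varphi=\eta$, together with (\ref{H}), then gives
$$
\bar k(x)=1+H(x)+\frac{\int_{x-1}^x\eta\,\omega p\,da}{\int_{x-1}^x\omega p\,da}.
$$
On $(x-1,x)$ the weight $\omega$ is non-negative and non-decreasing, and $\eta$
is increasing. So the last fraction is at most $\eta(x)$. By Chebyshev's
integral inequality, it is at least $A_x\eta=\eta(x)-1$. Thus
$\gamma\le\bar k\le\gamma+1$. Inserting this into (\ref{mix}) and using the
monotonicity of $\gamma$, we obtain:

\begin{lemma}\label{L2}
For the LIF neuron with $u\ge1$ and any $\theta>0$,
$$
\int\gamma\,dw\ \le\ g\ \le\ 1+\int\gamma\,dw\ \le\ 1+\gamma(u),
$$
where $w$ is the probability measure on $[0,u]$ with $w([0,x])=T(x)/T(u)$.
\end{lemma}

\subsection{Estimates of $\gamma$}

\emph{The case $\theta\ge1$.} By continuity in $\theta$, it is enough to treat
$\theta>1$. The densities $p$ form a convolution semigroup in $\theta$, with
forward equation
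\begin{equation}\label{fwd}
Dp(x)=\theta\int_0^1\bigl(p(x-y)-p(x)\bigr)\frac{dy}{y}.
\end{equation}
To verify it, note that the right-hand side is continuous in $(\theta,x)$. It is
absolutely integrable in $x$, since unimodality gives
$\int|p(x-y)-p(x)|\,dx\le2y\max p$. After integration against $d\theta/\theta$
over $[\theta_1,\theta_2]$, both sides have the Laplace transform
$e^{\theta_2I(-s)}-e^{\theta_1I(-s)}$. Integrating (\ref{fwd}) in $x$ gives the
same equation for $F$.

Fix $x\ge1$ and put $\ell_x(y)=p(x-y)/p(x)$. Eqs.~(\ref{fwd}) and (\ref{dick})
say that
\begin{equation}\label{ell}
\eta(x)=\theta\int_0^1\frac{\ell_x(y)-1}{y}\,dy,\qquad
x=\theta\int_0^1\ell_x(y)\,dy .
\end{equation}
Let $\theta I'(s)=x$. Then $\ell_x(y)-e^{sy}$ has zero integral over $(0,1)$.
Since $\log\ell_x$ is concave and vanishes at $0$, this difference is
non-negative up to some point and non-positive after it. Its integral against
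the decreasing weight $1/y$ is therefore non-negative. This means that
$\eta(x)\ge\psi(x)$.

Log-concavity also gives $\ell_x(y)\le e^{\rho(x)y}\le\ell_{x+1}(y)$ for
$0\le y\le1$. Put $z=\theta I'(\rho(x))$. The second inequality and (\ref{ell})
show that $z\le x+1$. The first one and $\psi'>1$ show that
$$
\eta(x)-x=\theta\int_0^1\frac{(1-y)\ell_x(y)-1}{y}\,dy
\le\psi(z)-z\le\psi(x+1)-(x+1).
$$

For $x>1$, concavity of $\log F$ gives $1-F(x-y)/F(x)\le y\Lambda(x)$. The
forward equation for $F$ then yields $H\le\theta\Lambda$. By Lemma \ref{L1},
$(\gamma-1)H\le2\theta$. This also holds at $x=1$, where $\gamma=1$.

\emph{The case $\theta<1$.} Here $p$ is not log-concave, and we compare with
$\theta=1$. An index will show the value of the parameter. The function
$\log(p_1/p_\theta)=\int_\theta^1\eta_t\,dt/t$ increases in $x$. By
Chebyshev's inequality, $A^\theta_x\eta_\theta\le A^1_x\eta_\theta$. Hence, by
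(\ref{eta}), the difference $\zeta=\eta_\theta-\eta_1$ satisfies
$$
\zeta(x)\le A^1_x\zeta .
$$
On $(0,1]$, $p_1$ is constant and $\zeta(x)=\zeta(1)+(1-\theta)\log(1/x)$.
So the mean of $\zeta$ over any interval $(a,1]$ with $0\le a<1$ is at most
$\zeta(1)+1$.

It follows that $\zeta\le\zeta(1)+1$ on $[1,u]$. Otherwise, let $x>1$ be the
leftmost point of $[1,u]$ where $\zeta$ is maximal. Split the window $(x-1,x)$
at the point $1$ if it contains that point. On each part the weighted mean of
$\zeta$ is less than $\zeta(x)$, which contradicts $\zeta(x)\le A^1_x\zeta$.

By (\ref{H}) and Lemma \ref{L1}, $H$ is decreasing, so
$H_\theta(u)\le H_\theta(1)=1-\eta_\theta(1)$. Therefore
$$
\gamma_\theta(u)\le\eta_\theta(u)-\eta_\theta(1)+1
\le\eta_1(u)-\eta_1(1)+2\le\psi_1(u+1)+1 .
$$
The last step uses the bounds $\eta_1(1)\ge\psi_1(1)=0$ and
$\eta_1(u)\le\psi_1(u+1)-1$ found above. To summarize:

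\begin{lemma}\label{L3}
Let $x\ge1$. If $\theta\ge1$, then
$$
\psi(x)\le\eta(x)\le\psi(x+1)-1,\qquad
\bigl(\gamma(x)-1\bigr)\bigl(\gamma(x)-\eta(x)\bigr)\le2\theta .
$$
If $\theta<1$, then $\gamma(x)\le\psi_1(x+1)+1$, where $\psi_1$ is the function
(\ref{psi}) for $\theta=1$.
\end{lemma}

\subsection{Selectivity under subthreshold stimulation}

Let $1\le\theta<u$. By Lemma \ref{L3} and (\ref{H}), $\gamma\ge\psi$ on
$[\theta,u]$, and $\gamma\ge0$ elsewhere. Since $\psi'\le2$ on $[\theta,u]$,
Lemma \ref{L2} and integration by parts give
\begin{equation}\label{low0}
g\ge\int_{[\theta,u]}\psi\,dw\ge\psi(u)-\frac{2}{T(u)}\int_0^uT(x)\,dx .
\end{equation}

Only the size of $T(x)$ is needed here, so the martingale of \cite{Nov,BN} can
be used. Put
$$
\Phi(x)=\int_0^\infty\frac{e^{sx}-1}{s}\,e^{-\theta I(s)}\,ds .
$$
This function is increasing and convex on $\mathbb R$, $\Phi(0)=0$, and
\begin{equation}\label{Phi}
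\theta\bigl(\Phi(x+1)-\Phi(x)\bigr)-x\Phi'(x)
=\int_0^\infty\bigl(\theta I'(s)-x\bigr)e^{sx-\theta I(s)}\,ds=1 .
\end{equation}
So $\Phi(X(t))-t$ is a martingale. The overshoot of any level is at most $1$,
and optional stopping gives $\Phi(x)\le T(x)\le\Phi(x+1)$. With
$\Delta_j=\Phi(u-j+1)-\Phi(u-j)$, it follows that
$$
\int_0^uT(x)\,dx\le T(u)+\int_0^u\Phi(x)\,dx
\le T(u)+\sum_{j=1}^{\lceil u\rceil}j\Delta_j .
$$

Choose a level $v\in(\theta,u)$, and put $q=\theta/v$ and $n=\lfloor u-v\rfloor$.
By convexity, the $\Delta_j$ decrease. For $j\le n$, convexity and (\ref{Phi})
give
$$
\Delta_{j+1}\le\Phi'(u-j)\le\frac{\theta\Delta_j}{u-j}\le q\Delta_j .
$$
Since $u-n-1\ge0$, we get
$$
\sum_{j=1}^{n+1}j\Delta_j=\sum_{i=1}^{n+1}\sum_{j=i}^{n+1}\Delta_j
\le\frac1{1-q}\sum_{i=1}^{n+1}\Delta_i\le\frac{\Phi(u)}{1-q}.
$$
Each remaining $\Delta_j$ is at most $q^n\Phi(u)$, and the remaining factors $j$
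sum to at most $(u+2)^2/2$. As $\Phi(u)\le T(u)$, (\ref{low0}) yields
\begin{equation}\label{low}
g\ge\psi(u)-2-\frac2{1-q}-(u+2)^2q^{\lfloor u-v\rfloor}.
\end{equation}

Now let $u\ge20$ and $d=u-\theta\ge3\sqrt{u\log u}$, and take
$v=(u+\theta)/2$. Then $2+2/(1-q)=4u/d$ and $q\le e^{-d/(2u)}$. The last term of
(\ref{low}) is at most $(u+2)^2e^{1/2}u^{-9/4}<1$. Hence $g\ge\psi(u)-5u/d$.

In the other direction, Lemma \ref{L3} gives $\eta(u)\le\psi(u)+1$ and
$\gamma(u)\ge\psi(u)\ge d$. By Lemmas \ref{L2} and \ref{L3},
$$
g\le1+\eta(u)+\frac{2\theta}{\gamma(u)-1}
\le\psi(u)+2+\frac{2\theta}{d-1}\le\psi(u)+\frac{4u}{d}.
$$
Recalling (\ref{psi}), we have proved the following.

\begin{theorem}\label{T2}
For the LIF neuron with $u\ge20$ and $1\le\theta\le u-3\sqrt{u\log u}$,
$$
\bigl|\,g-uR(s)\bigr|\le\frac{5u}{u-\theta},\qquad\text{where}\quad
\frac{e^s-1}{s}=\frac u\theta .
$$
\end{theorem}

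\subsection{Maximal selectivity gain}\label{maxg}

\emph{Upper bound.} For $\theta<1$, Lemmas \ref{L2}, \ref{L3} and (\ref{psib})
give
\begin{equation}\label{small}
g\le\psi_1(u+1)+2\le\kappa(u+1)+2 .
\end{equation}
For $\theta\ge1$, put $c=\psi(u+1)/2-1$. By Lemma \ref{L3},
$(\gamma-1)(\gamma-1-2c)\le2\theta$ at $x=u$. By (\ref{psib}), $c\le u-\theta$.
Therefore
\begin{equation}\label{up}
g\le2+c+\sqrt{c^2+2\theta}\le2+(u-\theta)+\sqrt{(u-\theta)^2+2\theta}.
\end{equation}
Let $B=\kappa(u+1)-1$. Then $B>1$, and $2B-2u=2(\kappa-1)(u+1)>1$.
The inequalities $2c\le B-1$ and $c\le u-\theta$ give, respectively,
$$
B-2c\ge1,\qquad B-2c\ge1+(2\theta-B).
$$
Use the first if $2\theta\le B$, and the second otherwise. In both cases
$B(B-2c)\ge2\theta$, which means that $c+\sqrt{c^2+2\theta}\le B$. Thus
$g\le\kappa(u+1)+1$ for $\theta\ge1$.

\emph{Lower bound.} For $u\ge12$, take $\theta=y_*u$ and $v=u/2$ in (\ref{low}).
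By Sec.~\ref{kap}, $\theta>1$, $q<1/5$ and $\psi(u)=\kappa u$. Hence
$$
g\ge\kappa u-4.5-(u+2)^2\,5^{-\lfloor u/2\rfloor}>\kappa u-5 .
$$
For $u<12$, (\ref{geu}) gives $\gm\ge u>\kappa u-5$. If $N_0\ge20$, then
$u\ge19$, and $\kappa u-5>u+1\ge N_0$.

\emph{Position of the maximum.} Let $u\to\infty$, and consider any $\theta$ at
which $g\ge\kappa u-5$. The range $\theta<1$ is excluded by (\ref{small}), since
$R(\infty)=1$ implies $\psi_1(u+1)\sim u$. The range $\theta\ge u$ is excluded
by (\ref{up}), which gives $g\le2+\sqrt{2u}$ there.

For $1\le\theta<u$ one has $c\le\psi(u)/2$. So (\ref{up}) gives
$g\le uR(s)+2+\sqrt{2u}$, where $\theta I'(s)=u$. Therefore $R(s)\to\kappa$, and
$s\to s_*$. Theorem \ref{T2} now applies and shows that $\kappa-R(s)=O(1/u)$.
The maximum of $R$ is non-degenerate, so $s-s_*=O(u^{-1/2})$. This completes the
proof of the main result.

\begin{theorem}\label{T3}
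For the LIF neuron with any threshold $u=V_0/h>0$,
$$
\kappa u-5\ <\ \gm(u)\ \le\ \kappa(u+1)+2,
$$
where $\kappa=1.3202\ldots$ is defined in (\ref{kappa}). In particular,
$|\gm-\kappa N_0|<7$, and $\gm>N_0$ whenever $N_0\ge20$.
For all sufficiently large $u$ the supremum is attained, and every maximizing
intensity satisfies $\theta=y_*u+O(\sqrt u)$, where $y_*\approx0.0903$.
\end{theorem}

\subsection{Numerical examples}

Tab.~\ref{Tab1} evaluates the bounds of Theorem \ref{T3} for the three
thresholds considered in \cite{V19}.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
threshold $N_0$ & $\gm$, all-or-none & $\gm$, LIF\\
\hline
300 & 300 & between 389 and 400\\
400 & 400 & between 521 and 532\\
500 & 500 & between 653 and 664\\
\hline
\end{tabular}
\caption{\label{Tab1}Maximal selectivity gain, by Theorems \ref{T1} and \ref{T3}.}
\end{table}

Tab.~\ref{Tab2} compares the two kinds of decay in the limit of high threshold,
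with $y=\theta/u$ fixed. For the LIF neuron, $g/N_0\to R(s)$ by Theorem
\ref{T2}, and $J=s-R(s)$, where $yI'(s)=1$. For all-or-none decay,
$K(s)=e^s-1$. The limit of $g/N_0$, in the averaged sense of (\ref{avg}), is
then $1-y$, and $J=y-1-\log y$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
 & \multicolumn{2}{c}{all-or-none} & \multicolumn{2}{c}{LIF}\\
$y=\theta/u$ & $g/N_0$ & $J$ & $g/N_0$ & $J$\\
\hline
0.903 & 0.097 & 0.005 & 0.190 & 0.010\\
0.582 & 0.418 & 0.123 & 0.767 & 0.233\\
0.431 & 0.569 & 0.273 & 0.999 & 0.501\\
0.313 & 0.687 & 0.474 & 1.153 & 0.847\\
0.0903 & 0.910 & 1.495 & 1.320 & 2.430\\
0.000454 & 1.000 & 6.698 & 1.130 & 8.870\\
\hline
\end{tabular}
\caption{\label{Tab2}Limiting gain and exponent $J$. By (\ref{LD}), the output
rate is $e^{-Ju+o(u)}/\tau$.}
\end{table}

As $y\to1$, the expansion $R(s)=s-s^2/4+O(s^3)$ gives
$R\sim2(1-y)\sim2\sqrt J$. For all-or-none decay, the corresponding value is
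$1-y\sim\sqrt{2J}$. So, near the threshold, the limiting gain of the LIF neuron
is larger by the factor $2$ at equal input, and by the factor $\sqrt2$ at equal
exponent of the output rate.

The example of \cite{V19} with $\theta=450$ and $N_0=500$, where $g=30.3$ was
obtained, is too close to the threshold for Theorem \ref{T2}. For the LIF neuron
with these parameters, (\ref{up}) gives $g<111$.

\section{Conclusions and discussion}

The limit $g\le N_0$ of \cite{V19} does not depend on the exponential
distribution of living times, or on the Markov property. It holds for every
all-or-none decay law and, at high thresholds, fails for every gradual one.
For the LIF neuron the limit is $\kappa N_0$ up to a bounded error. At high
thresholds it is reached at a positive input intensity, so weakening the
stimulus does not always improve selectivity.

The results have a simple informal reading. The gain counts the impulses, in
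excess of the usual number, which take part in producing a spike. With
all-or-none decay each of them contributes its full height, so at most $N_0$
take part. With gradual decay it is more probable to reach the threshold with a
larger number of partly faded impulses. Under very weak stimulation every
additional impulse is improbable, and the neuron again relies on about $N_0$
nearly simultaneous ones. The largest excess occurs between these regimes and
that of near-threshold stimulation.

At the optimum, the output rate is $e^{-Ju+o(u)}/\tau$ with $J\approx2.43$. For
thresholds of several hundred this is far too low to be observed. Like the value
$N_0$ in \cite{V19}, the value $\kappa N_0$ is thus a limit of the mechanism
rather than a working regime. The factors $2$ and $\sqrt2$ found near the
threshold bear more directly on physiology. They suggest that the model with
vanishing impulses underestimates the effect.

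Two mathematical questions remain open. For gradual laws other than the LIF one,
only a lower bound on $\gm$ has been proved. For the LIF neuron, the limiting
curve $R$ has a single maximum, but this has not been proved for $g$ itself at a
finite threshold. On the modelling side, inhibition, refractoriness, unequal
impulse heights and spontaneous activity of the ORNs have not been considered.

\begin{thebibliography}{99}

\bibitem{V19} Vidybida AK. Stochastic mechanism for improving selectivity of
olfactory projection neurons. arXiv:1904.08767; 2019.

\bibitem{KKPT} Korolyuk VS, Kostyuk PG, Pjatigorskii BYa, Tkachenko EP.
Mathematical model of spontaneous activity of some neurons in the CNS.
Biofizika. 1967;12:895--899.

\bibitem{Stein} Stein RB. A theoretical analysis of neuronal variability.
Biophys J. 1965;5:173--194.

\bibitem{OH} Owen JA, Horowitz JM. Size limits the sensitivity of kinetic
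schemes. Nat Commun. 2023;14:1280. arXiv:2112.07777.

\bibitem{LB} Liang S, Bao R. A universal control budget for first-passage
kinetics. arXiv:2608.06368; 2026.

\bibitem{TO} Tsurui A, Osaki S. On a first-passage problem for a cumulative
process with exponential decay. Stochastic Process Appl. 1976;4:79--88.

\bibitem{Nov} Novikov A, Melchers RE, Shinjikashvili E, Kordzakhia N. First
passage time of filtered Poisson process with exponential shape function.
Probab Eng Mech. 2005;20:57--65.

\bibitem{BN} Borovkov K, Novikov A. On exit times of L\'evy-driven
Ornstein--Uhlenbeck processes. Statist Probab Lett. 2008;78:1517--1525.

\bibitem{KS} Kella O, Stadje W. On hitting times for compound Poisson dams with
exponential jumps and linear release rate. J Appl Probab. 2001;38:781--786.

\bibitem{RS} Richardson MJE, Swarbrick R. Firing-rate response of a neuron
receiving excitatory and inhibitory synaptic shot noise. Phys Rev Lett.
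2010;105:178102.

\bibitem{Br} Br\'emont J. Beyond Poisson: first-passage asymptotics of renewal
shot noise. arXiv:2510.21670; 2025.

\bibitem{WZ} Wang Y, Zhang J. Exact mean first-passage time and a
Poisson-smoothing crossover in renewal shot noise. arXiv:2611.18675; 2026.

\bibitem{V23} Vidybida AK. Maximization of the olfactory receptor neuron
selectivity in the sub-threshold regime. Ukr J Phys. 2023;68:266.
arXiv:2306.07676.

\bibitem{V25} Vidybida A. Selectivity gain in olfactory receptor neuron at
optimal odor concentration. arXiv:2504.10401; 2025.

\bibitem{PW} Penrose MD, Wade AR. Random minimal directed spanning trees and
Dickman-type distributions. Adv Appl Probab. 2004;36:691--714.

\bibitem{CSZ} Caravenna F, Sun R, Zygouras N. The Dickman subordinator, renewal
theorems, and disordered systems. Electron J Probab. 2019;24:paper 101.

\bibitem{DZ} Dembo A, Zeitouni O. Large deviations techniques and applications.
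2nd ed. New York: Springer; 1998.

\bibitem{Yam} Yamazato M. On strongly unimodal infinitely divisible
distributions. Ann Probab. 1982;10:589--601.

\bibitem{Hen} Hensley D. The convolution powers of the Dickman function.
J London Math Soc. 1986;33:395--406.

\bibitem{Han} Hansen BG. On log-concave and log-convex infinitely divisible
sequences and densities. Ann Probab. 1988;16:1832--1839.

\end{thebibliography}

\end{document}
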